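# One Guess and a Die: A Continuum of Boosting Thresholds in Finite Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gold's model of finite identification (FIN), a learner reads the values of a computable function and has one attempt to output a program for it. Randomized learners in this model can sometimes be boosted: a success probability above $2/3$ can be raised to $1$, and one in $(3/5,2/3)$ can be raised to $2/3$. The thresholds at which boosting stops form the FIN probability hierarchy, which has been studied since 1979. It has remained open whether this hierarchy is well-ordered, and whether a finite team of deterministic learners can always match a rational success probability.

We answer both questions in the negative. Every real $p\in(0,5/11]$ is a threshold, so in this range no increase in the success probability is possible in general. Moreover, for every $p<5/11$ other than $4/9$, randomized learners are strictly stronger than all teams with success ratio at least $p$. Like Bressan et al. in generalized boosting, we bound the success probability by the value of a game against a die. We compute that value by averaging many objectives that the die must meet at once.

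**Keywords:** Boosting, inductive inference, finite identification, team learning, probability hierarchy.

## 1 Introduction

Some predictions cannot be revised. Suppose that a program is synthesized from input-output examples and then released, and that the synthesizer is right with probability $0.40$. One would like to raise this to $0.41$. Running the synthesizer many times does not obviously help, because the candidates cannot be checked: two of them may differ only on unseen inputs, and a candidate that has not halted may simply be slow. Finite identification (Gold, 1967) is the standard model of this situation, and it leads to a basic question:

> *Which success probabilities of a one-shot learner can be boosted?*

Freivalds (1979) answered the question above $1/2$. There, the thresholds are the numbers $k/(2k-1)$, and every other probability can be boosted to the next threshold above it. Below $1/2$ progress was much harder. Daley et al. (1995) found the next threshold, $24/49$. Daley and Kalyanasundaram (1997) reached $12/25$, with a proof of more than a hundred pages.

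Attention then turned to the structure of the hierarchy. Ambainis (2008) studied the restricted model PFIN, in which even wrong conjectures must be total programs. He proved that its thresholds are well-ordered in decreasing order, that the hierarchy is decidable, and that every randomized learner can be replaced by a finite team. Well-ordering means that immediately below each threshold there is an interval of boostable probabilities. His survey calls general results of this kind for FIN the biggest challenge in the area (Ambainis, 2001). It also reports that an announced proof of well-ordering for FIN was flawed; see Appendix A.

The problem has a parallel in the theory of generalized boosting of Bressan et al. (2024). They identify boostability thresholds with the values of games between an environment and a predictor that rolls a die. When there are several objectives, they let the environment move first, and show that a die can meet all the objectives exactly when it can meet each convex combination of them. Our lower bound has a similar shape. Our environment makes the die commit to a large number of quantities and threatens it with many tests. A convex combination of the tests shows that one of them must fail, and only that test is carried out.

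The results are as follows.

- *Thresholds.* Every real number in $(0,5/11]$ is a threshold (Theorem A). Hence the FIN hierarchy is neither well-ordered nor countable. Together with earlier work, this determines the hierarchy outside the interval $(5/11,12/25)$, which has length less than $0.026$.
- *Teams.* For $p<5/11$ with $p\ne4/9$, no team with success ratio at least $p$ is as strong as a randomized learner with success probability $p$ (Theorem B). This includes $p=1/3$.

We do not determine the thresholds between $5/11$ and $12/25$, and decidability remains open there.

**Organization of the manuscript.** Section 2 states the results and defines the game. Section 3 turns strategies in the game into lower bounds for learners. Section 4 computes the value of the game and proves Theorem A. Section 5 proves Theorem B.

## 2 Main Results

Fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial computable functions. A *class* is a set of total computable functions $f:\mathbb N\to\mathbb N$. A *learner* is an algorithm with access to fair coins that reads $f(0),f(1),\dots$ in order and may halt with an output $e$. It *succeeds* on $f$ if it halts and $\varphi_e=f$.

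**Definition 1 ($p$-learner, team).** A learner is a *$p$-learner* for a class $\mathcal F$ if it succeeds with probability at least $p$ on every $f\in\mathcal F$. An *$[m,n]$-team* for $\mathcal F$ is a list of $n$ deterministic learners, at least $m$ of which succeed on each $f\in\mathcal F$. We write $\mathrm{FIN}\langle p\rangle$ for the collection of classes that have a $p$-learner.

Choosing a member at random turns an $[m,n]$-team into an $(m/n)$-learner.

**Definition 2 (Threshold).** A number $p\in(0,1]$ is a *threshold* if some class has a $p$-learner but has no $q$-learner for any $q>p$. The set of thresholds is the *FIN hierarchy*.

Table 1 compares our results with the known ones.

| Model | Thresholds | Well-ordered | Teams match randomized learners |
|---|---|---|---|
| Function learning in the limit | $1,\frac12,\frac13,\dots$ | yes | yes |
| PFIN | a set of order type $\varepsilon_0$ | yes | yes |
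| FIN, $p\ge\frac{12}{25}$ | an explicit countable set | yes | yes for $p\ge\frac12$ |
| **FIN, $p\le\frac5{11}$** | **every real number** | **no** | **no, except possibly at $\frac5{11}$ and $\frac49$** |

**Table 1: Boostability thresholds in inductive inference.** The last row is new. Sources for the other rows are given in Appendix A.

### 2.1 Thresholds

Our hard classes consist of functions that announce candidate programs for themselves. Fix a computable coding in which each natural number represents a tag together with a finite set of pairs $(i,e)$, and in which $0$ carries no pairs. We read $(i,e)$ as "member $i$ announces program $e$". Given $f$, let $e_i(f)$ be the first program announced by member $i$ in $f(1),f(2),\dots$, taking the least one in case of a tie. If there is no such announcement, then $e_i(f)$ is undefined. Let

$$
\mathcal F_{m,n}=\bigl\{f:\ f(0)=n\text{ and }\varphi_{e_i(f)}=f\text{ for at least }m\text{ members }i\in\{1,\dots,n\}\bigr\},
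\qquad
\mathcal F_p=\bigcup_{m/n\ge p}\mathcal F_{m,n}.
$$

The class $\mathcal F_{m,n}$ has an obvious $[m,n]$-team. The class $\mathcal F_p$ has a $p$-learner for every real $p$: read $n=f(0)$, roll an $n$-sided die to choose $i$, and wait for $e_i(f)$. Our first theorem says that this learner is optimal.

**Theorem A (No boosting up to $5/11$).** *Let $0<p\le5/11$. Then $\mathcal F_p$ has a $p$-learner, and it has no $q$-learner for any $q>p$. Thus every number in $(0,5/11]$ is a threshold.*

The bound holds for all learners, whether or not they use the weak learner as a black box. It shows that the collections $\mathrm{FIN}\langle p\rangle$ with $p\le5/11$ are pairwise distinct. It also answers the question of Ambainis (2001, Section 7) about how closely the FIN thresholds are spaced near zero: there are no gaps between them.

### 2.2 Teams

Theorem A already separates randomized learners from teams at irrational probabilities. The rational case is more delicate. At $p=1/2$, for example, a $[2,4]$-team is stronger than a $[1,2]$-team, but it is as strong as any randomized learner (Jain et al., 1995). For smaller probabilities no team size is enough.

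**Theorem B (Teams do not suffice).** *Let $0<p<5/11$ with $p\neq4/9$. Then $\mathcal F_p$ has no $[m',n']$-team with $m'/n'\ge p$.*

### 2.3 The game

Both theorems come from a game with a rational parameter $M\ge1$, called the *capacity*. The environment grows a rooted tree, one node per round. The first node is the root, and each later node is a new child of any existing node. A round has two steps.

1. **The environment** adds a node $v$ and places mass $1$ on it. It may *pull* part of this mass from what currently lies on the strict ancestors of $v$, and it *issues* the rest as new mass. The *height* $H(v)$ is the total mass issued at $v$ and its ancestors. The move is legal if $H(v)\le M$.

2. **The predictor** answers with a set $T_v\subseteq[0,\infty)$ of *faces*. This is a finite union of half-open rational intervals, of total length $|T_v|=1$. The answers must satisfy

$$
T_u\cap T_v\cap T_w=\emptyset\qquad\text{whenever }v,w\text{ are incomparable and }u\text{ is a common ancestor of them.}\tag{1}
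$$

When the environment stops, the predictor pays the *cost* $N=\bigl|\bigcup_vT_v\bigr|$.

Nodes stand for initial segments of a function. The mass on a node stands for programs that have been defined only up to that segment. Faces stand for outcomes of the learner's coins. Rule (1) says that a face which has already produced its program cannot follow two incompatible continuations.

A *finite strategy* for the environment is a computable rule that, given the answers so far, either stops or makes a legal move with rational amounts, and that produces only finitely many different sequences of moves. In particular, it always stops.

**Definition 3 (Value).** The *value* $\mathrm V(M)$ is the supremum of the costs that finite strategies can force at capacity $M$. We call $M$ *tight* if $\mathrm V(M)\ge M$.

Section 3 shows that $\mathrm V(M)\le M$ always holds, and that $1/M$ is a threshold whenever $M$ is tight. The main technical result is the following.

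**Theorem 4.** *Every rational $M\ge11/5$ is tight.*

Here is the idea for $M=2+b$ with $1/5\le b<1/4$. Without spending any of the root's mass, the environment can display a partition of $b$ into pieces and make the predictor commit to its own size for each piece. It can do so as often as it likes. Afterwards it can spend the root's mass on a single test. For any two pieces whose sizes add up to $c=1-4b$, there is a test that checks whether the predictor's sizes add up to at least $c$.

Now cut a long segment at the multiples of $b$ and at the multiples of $c$. If $c\le b$, the resulting pieces can be grouped both into partitions of $b$ and into testable pairs. A predictor that saves a fixed amount on every partition must therefore fail some test. The condition $1-4b\le b$ is the source of the constant $5/11$.

## 3 From Strategies to Lower Bounds

This section shows that a good learner would give the predictor a cheap way to play. To cover teams as well, call a predictor *$m'$-discrete* if all its answers are unions of the cells $[(i-1)/m',\,i/m')$ with $i\ge1$.

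**Lemma 5.** *For every finite strategy at capacity $M$ there are integers $m,n$ with $n/m=M$ for which the following hold.*

1. *If $q\in(0,1]$ is rational and the strategy forces $N>1/q$, then no learner succeeds with probability greater than $q$ on every $f\in\mathcal F_{m,n}$.*
2. *If the strategy forces $N>n'/m'$ against $m'$-discrete predictors, then $\mathcal F_{m,n}$ has no $[m',n']$-team.*

*Proof.* Let $m$ be a common denominator of $M$ and of all the amounts that the strategy can use, and let $n=Mm$. We divide mass into *tokens* of size $1/m$. The tokens issued at a node $v$ with parent $u$ are assigned to the members $mH(u)+1,\dots,mH(v)$. Those issued at the root are assigned to $1,\dots,m$. Thus the tokens issued along any one path belong to distinct members of $\{1,\dots,n\}$.

Suppose that a learner contradicts the first claim. We run the strategy, compute the predictor's answers from the learner, and gradually define one partial function for each token. By Kleene's recursion theorem, the construction may use the indices of these functions. Each node $v$ will receive a finite string $\sigma_v$. Between rounds, the function of a token lying on $v$ is exactly $\sigma_v$.

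*One round.* Suppose the strategy adds a child $v$ of $u$. If $v$ is the root, let $\sigma_u$ be the one-term string $(n)$. Let $\tau_v$ be $\sigma_u$ followed by one more value. This value has the round number as its tag, and it announces the index of every token issued at $v$ on behalf of that token's member.

For $s=0,1,2,\dots$ we do two things. First, we extend the functions of the $m$ tokens now on $v$ to $\tau_v0^s$. This is consistent, because each of these tokens is new or comes from an ancestor of $v$. Second, we compute the set $A_s$ of coin sequences on which:

- the learner halts within $s$ steps, having read only values of $\tau_v0^s$; and
- its output program halts within $s$ steps on each position of $\tau_v$, and agrees with $\tau_v$.

We end the loop as soon as $A_s$ has measure at least $q$.

If the loop never ends, then all $m$ tokens compute $f=\tau_v0^\infty$. They belong to distinct members, each of which makes exactly one announcement in $f$. Hence $f\in\mathcal F_{m,n}$. The sets $A_s$ increase, and every coin sequence on which the learner succeeds on $f$ lies in one of them. So the success probability is at most $q$, contrary to the assumption.

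The loop therefore ends at some $s$, and we put $\sigma_v=\tau_v0^s$. Identify coin sequences with points of $[0,1)$, so that $A_s$ is a finite union of dyadic intervals. Let $T_v$ be its leftmost part of measure $q$, scaled by the factor $1/q$.

*The answers are legal.* Let $v,w$ be incomparable with common ancestor $u$, and suppose that a face lies in $T_u\cap T_v\cap T_w$. On the corresponding coins, the learner outputs some $e$ after reading only values of $\sigma_u$. Both $\tau_v$ and $\tau_w$ extend $\sigma_u$, so the learner outputs the same $e$ on them. Hence $\varphi_e$ extends both strings. This is impossible, since they have different tags at the position where the two paths separate.

The strategy thus completes a legal play in which all the answers lie in $[0,1/q)$. This contradicts $N>1/q$.

For the second claim, let $A_s$ be the set of team members that satisfy the same two conditions, and end the loop when it has at least $m'$ elements. Answer with the cells of the first $m'$ of them. The same argument gives a legal $m'$-discrete play inside $[0,n'/m')$. ∎

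Since $\mathcal F_{m,n}$ has an $(m/n)$-learner, the first claim implies that $\mathrm V(M)\le M$.

## 4 The Value of the Game

This section proves Theorem 4 and deduces Theorem A. Sections 4.1–4.3 treat the capacities in $[11/5,5/2)$, and Section 4.4 extends the result to all larger ones.

Let $R$ be the answer at the root. A *branch* is the subtree of a child of the root. Its *load* is the total mass that its nodes pull from the root. Its *share* is the measure of the part of $R$ covered by its answers. The root can supply any loads that add up to at most $1$. By (1), different branches cover disjoint parts of $R$, so

$$
\text{the shares of all the branches add up to at most }1.\tag{2}
$$

### 4.1 Spines

Until Section 4.4, fix $M=2+b$, where $b\in[1/5,1/2)$ is rational.

**Definition 6 (Spine).** Let $a,z_1,\dots,z_k\ge0$ be rationals with $\sum_jz_j=b+a$ and with $a+z_j\le1-b$ for every $j$. The *spine* $(a;z_1,\dots,z_k)$ is a path $u_1,\dots,u_{k+1}$, built as follows.

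- The node $u_1$ is a child of the root. It pulls $a$ from the root and issues $1-a$.
- For $j=1,\dots,k$, the node $u_{j+1}$ pulls $1-z_j$ from $u_j$ and issues $z_j$.

For $j\le k$, this leaves mass $z_j$ on $u_j$. We call $u_j$ a *site* of *size* $z_j$.

A spine has load $a$. Its last node has height $2-a+\sum_jz_j=M$, so all its heights are legal.

To *fork* the spine at the site $u_j$, the environment adds a second child $w$ of $u_j$. This node issues $z_j+\dots+z_k$, which brings its height to $M$. It also pulls the mass $z_1+\dots+z_j$ lying on $u_1,\dots,u_j$. These amounts add up to $b+a+z_j\le1$, and $w$ pulls the remainder from the root. After the fork, the load of the branch is $1-b-z_j$. Each spine will be forked at most once.

The predictor's answers along a spine determine its own versions of the parameters:

$$
\hat a=|T_{u_1}\cap R|,\qquad
\hat z_j=\bigl|T_{u_{j+1}}\setminus(R\cup T_{u_1}\cup\dots\cup T_{u_j})\bigr|.
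$$

The environment knows these numbers before it decides whether to fork.

**Lemma 7.** *Consider a play with final cost $N\le M$. Every spine in it satisfies the following.*

1. *$\sum_j\hat z_j\le b+\hat a-(M-N)$.*
2. *The share of its branch is at least $\hat a$.*
3. *If it is forked at $u_j$, then the share of its branch is at least $1-b-\hat z_j$.*

*Proof.* The set $R\cup T_{u_1}\cup\dots\cup T_{u_{k+1}}$ has measure $2-\hat a+\sum_j\hat z_j$, and this is at most $N$. This proves the first claim. The second holds by definition.

For the third, note that $w$ and $u_{j+1}$ are incomparable, and that the root and $u_1,\dots,u_j$ are common ancestors of them. By (1), $|T_w\cap T_{u_{j+1}}|\le\hat z_j$, and so $|T_w\cup T_{u_{j+1}}|\ge2-\hat z_j$. The faces used outside $R$ have measure $N-1\le1+b$. Hence at least $1-b-\hat z_j$ of this union lies in $R$. ∎

Let $d=\frac12-b$. We use three kinds of spines. The bounds on their shares follow from Lemma 7 and assume $N\le M$.

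- A *free spine* has $a=0$. Its load is zero until it is forked.
- A *switch* is a spine $(a;b+a)$ with $0\le a\le d$. If it is left alone, its load is $a$ and its share is at least $\hat a$. If it is forked, its load is $2d-a$ and its share is at least $1-b-(b+\hat a)=2d-\hat a$.
- A *filler* is a forked switch with $a=d$. Its load is $d$, and its share is at least $\max\{\hat a,\,2d-\hat a\}\ge d$.

### 4.2 Testing a pair of sites

Let $r$ be the least nonnegative integer for which

$$
c=1-4b+rd
$$

is positive. Put $r_0=\lfloor r/2\rfloor$ and $r_1=\lceil r/2\rceil$. We claim that

$$
0<c\le b\qquad\text{and}\qquad r_0d\le r_1d\le b.\tag{3}
$$

If $b<1/4$, then $r=0$, and $c=1-4b\le b$ because $b\ge1/5$. If $b\ge1/4$, then $r\ge1$, and minimality gives $c\le d\le b$. In this case $rd\le d+4b-1=2b-d$, so $r_1d\le(r+1)d/2\le b$. This proves (3). The same two cases show that $c<b$ unless $b\in\{1/5,1/4\}$.

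**Lemma 8 (Pair test).** *Suppose that so far only unforked free spines have been built below the root. Suppose that two sites, possibly equal, have sizes $y_0,y_1$ and predictor's values $\hat y_0,\hat y_1$ with*

$$
y_0+y_1=c\qquad\text{and}\qquad\hat y_0+\hat y_1<c.
$$

*Then the environment has a finite continuation that forces $N>M$.*

*Proof.* For $i\in\{0,1\}$, let $h_i=b+y_i-r_id$. By (3), both numbers are nonnegative. Their sum is $2b+c-rd=1-2b=2d$.

The environment builds a switch with $a=\min\{h_0,h_1\}\le d$. Its two possible loads, unforked and forked, are $h_0$ and $h_1$ in some order. Let $\hat h_0$ and $\hat h_1$ be $\hat a$ and $2d-\hat a$ in the corresponding order.

There are now two possible endings. In ending $i$, the environment forks the site of size $y_i$, builds $r_i$ fillers, and gives the switch the load $h_i$. The total load is

$$
(1-b-y_i)+r_id+h_i=1,
$$

so either ending is legal. If ending $i$ is played and the final cost is at most $M$, then the total share is at least

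$$
S_i=(1-b-\hat y_i)+r_id+\hat h_i.
$$

The environment can compute $S_0$ and $S_1$ before choosing. Since $\hat h_0+\hat h_1=2d$, we have

$$
S_0+S_1>2-2b-c+rd+2d=2.
$$

It chooses an ending with $S_i>1$ and stops. By (2), the final cost must exceed $M$. ∎

### 4.3 Averaging the tests

Only one test can be carried out, but the predictor does not know which. It must therefore meet one objective for each testable pair of sites. We now show that it cannot meet all of them at a cost much below $M$.

Let $g$ be the largest rational of which both $b$ and $c$ are integer multiples. Let $t$ be $g$ divided by a positive integer, and let $Z=\{0,t,2t,\dots,c\}$. A *bin* is a tuple of at most $2b/t+3$ elements of $Z$ with sum $b$. There are finitely many bins. Every $z\in Z$ occurs in one, namely $(z,t,\dots,t)$. Since $c\le b<1-b$, each bin is a valid list of sizes for a free spine.

> **Algorithm 1: The environment's strategy**
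>
> **Parameters:** the step $t$ and a positive integer $K$.
>
> 1. Add the root.
> 2. For every bin $(z_1,\dots,z_k)$, build $K$ copies of the free spine $(0;z_1,\dots,z_k)$.
> 3. For every $z\in Z$, let $\zeta(z)$ be the least value $\hat z_j$ among all sites of size $z$. Let $\psi(z)=\zeta(z)-z$.
> 4. If $\psi(z)+\psi(c-z)<0$ for some $z\in Z$, apply Lemma 8 to sites attaining $\zeta(z)$ and $\zeta(c-z)$. Otherwise, stop.

This is a finite strategy. Consider any play of it with $N\le M$. By Lemma 8,

$$
\psi(z)+\psi(c-z)\ge0\qquad\text{for all }z\in Z.\tag{4}
$$

By (2), each bin has a copy with $\hat a\le1/K$. Applying Lemma 7 to that copy gives

$$
\sum_j\psi(z_j)\le\hat a-(M-N).\tag{5}
$$

Let $\eta$ be the maximum of $\sum_j\psi(z_j)$ over all bins. The next lemma supplies the combination of objectives that we need. We state it in a form that also serves in Section 5.

**Lemma 9 (Cutting).** *Assume (4). Let $(x_i)$ be a list of one or two elements of $Z$ with sum $x\le b$. Let $z\in Z$ be such that $x-z$ is an integer multiple of $g$. Then, for some integer $\ell\ge1$,*

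$$
\sum_i\psi(x_i)\le\psi(z)+\ell\eta.
$$

*Proof.* The number $x+c-z$ is a multiple of $g$, and the integers $b/g$ and $c/g$ are coprime. So there are integers $k\ge0$ and $\ell\ge1$ with

$$
x+kc+(c-z)=\ell b.
$$

Tile the interval $[0,\ell b]$ from left to right with segments of lengths $x_i$, then $k$ *blocks* of length $c$, and then a segment of length $c-z$. Cut the interval at the multiples of $b$.

The initial segments and the final segment are not cut, since $x\le b$ and $c-z\le b$. Each block has at most one cut in its interior, since $c\le b$. So each block yields two pieces, of lengths $y$ and $c-y$ for some $y\in Z$. We regard an uncut block as two pieces of lengths $c$ and $0$, which are kept together.

The pieces between consecutive cuts form a bin. Indeed, their lengths add up to $b$, at most $b/t$ of them are positive, and at most $b/t+3$ are zero. The sum of $\psi$ over all the pieces is therefore at most $\ell\eta$. By (4), each block contributes a nonnegative amount to this sum. Hence

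$$
\sum_i\psi(x_i)+\psi(c-z)\le\ell\eta.
$$

Finally, $-\psi(c-z)\le\psi(z)$ by (4). ∎

**Proposition 10.** *Every rational $M\in[11/5,5/2)$ is tight.*

*Proof.* Run Algorithm 1 with $t=g$, and suppose that $N\le M$. Lemma 9, applied to the list $(0)$ and to $z=0$, gives $\eta\ge0$. Inequality (5) gives $\eta\le1/K-(M-N)$. Thus the strategy forces $N\ge M-1/K$, and $K$ is arbitrary. ∎

### 4.4 Larger capacities

We first note that $5/3$ and $2$ are tight. Give the root $k$ children, each of which pulls $1/k$. This needs capacity $2-1/k$. By (2), some child has share at most $1/k$, so $N\ge2-1/k$. Take $k=3$ for the capacity $5/3$, and take $k$ large for the capacity $2$.

Tight capacities can be combined. The following is the two-branch case of a rule of Kummer (1994) and Ambainis (2008), restated for our game.

**Lemma 11.** *Let $|M_1-M_2|\le1$ and $M=(1+M_1+M_2)/2$. At capacity $M$, the environment can run any two finite strategies for the capacities $M_1$ and $M_2$ in two separate branches. If the answers in these branches cover measures $N_1$ and $N_2$, then*

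$$
N\ge(1+N_1+N_2)/2.
$$

*In particular, if $M_1$ and $M_2$ are tight, then so is $M$.*

*Proof.* The numbers $a_i=M_i-M+1$ lie in $[0,1]$ and add up to $1$. Give the root a child $v_i$ that pulls $a_i$, and run the $i$-th strategy with $v_i$ as its root. The heights in this branch are at most $(2-a_i)+(M_i-1)=M$, and its answers form a legal play of the smaller game. Its share is at least $N_i-(N-1)$. By (2), $N_1+N_2-2N+2\le1$. ∎

**Lemma 12.** *Let $\mathcal S$ be a set of tight capacities that contains every rational in $[7/3,5/2)$. Suppose that $(1+M_1+M_2)/2\in\mathcal S$ whenever $M_1\in\mathcal S$, $M_2$ is tight, and $|M_1-M_2|\le1$. Then $\mathcal S$ contains every rational $M\ge7/3$.*

*Proof.* For $M\in[5/2,8/3)$, take $M_2=5/3$ and $M_1=2M-8/3\in[7/3,8/3)$. Passing from $M$ to $M_1$ doubles the distance to $8/3$, so finitely many such steps lead into $[7/3,5/2)$.

For $M\in[8/3,3)$, take $M_2=2$ and $M_1=2M-3\in[7/3,3)$. This doubles the distance to $3$, so finitely many steps lead into $[7/3,8/3)$.

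For $M\ge3$, take $M_1=M_2=M-1/2$, and repeat until the value is below $3$. ∎

*Proof of Theorem 4.* By Proposition 10 and Lemma 11, the set of all tight capacities satisfies the hypotheses of Lemma 12. Proposition 10 also covers the remaining range $[11/5,7/3)$. ∎

*Proof of Theorem A.* Section 2.1 gives the $p$-learner. Suppose that $\mathcal F_p$ has a $q$-learner with $q>p$. Choose rationals $M\ge11/5$ and $q'$ with $p\le1/M<q'<q$. By Theorem 4, some finite strategy at capacity $M$ forces $N>1/q'$. By Lemma 5, there is a class $\mathcal F_{m,n}\subseteq\mathcal F_p$ on which no learner always succeeds with probability greater than $q'$. This is a contradiction. ∎

## 5 Teams

A team corresponds to a die with finitely many equal faces. We show that a predictor whose cost is at most $M$ can be made to copy the environment's sizes exactly. A team cannot do this once the sizes are fine enough.

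Call a tight capacity $M$ *team-proof* if, for every $m'$, some finite strategy at capacity $M$ forces $N>M$ against all $m'$-discrete predictors.

**Proposition 13.** *Every rational $M>11/5$ other than $9/4$ is team-proof.*

*Proof.* First let $M=2+b<5/2$. As noted after (3), we have $c<b$. Hence $g\le c$ and $2g\le b$.

Run Algorithm 1 with $K=m'+1$ and $t=g/(m'+1)$. Suppose that an $m'$-discrete predictor finishes with $N\le M$. Every $\hat a$ is a multiple of $1/m'$, so a copy with $\hat a\le1/K$ has $\hat a=0$. By (5), $\eta\le0$.

Let $x\in Z$ maximize $\psi$. Lemma 9 with the list $(x)$ gives $\psi(x)\le\psi(x\bmod g)$, so we may assume that $x<g$. Then $2x\le b$, and Lemma 9 with the list $(x,x)$ gives

$$
2\psi(x)\le\psi(2x\bmod g)\le\psi(x).
$$

Therefore $\psi\le0$ on all of $Z$, and (4) implies that $\psi$ vanishes identically. In particular, $\zeta(t)=t$. But $\zeta(t)$ is a multiple of $1/m'$, whereas $0<t<1/m'$. This contradiction shows that $M$ is team-proof.

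For the larger capacities, we apply Lemma 12 to the set of team-proof capacities. We have just shown that this set contains every rational in $[7/3,5/2)$, so it remains to check the closure condition.

Let $M_1$ be team-proof and let $M_2$ be tight, with $|M_1-M_2|\le1$. Fix $m'$, and let $M_1+\theta$ be the least multiple of $1/m'$ that exceeds $M_1$. Against $m'$-discrete predictors, the environment can force $N_1>M_1$ in the first branch of Lemma 11, and hence $N_1\ge M_1+\theta$. In the second branch it can force $N_2\ge M_2-\theta/2$. Lemma 11 then gives $N>(1+M_1+M_2)/2$, as required. ∎

*Proof of Theorem B.* Suppose that $\mathcal F_p$ has an $[m',n']$-team with $m'/n'\ge p$. Theorem A implies that $m'/n'=p$. By Proposition 13, the capacity $M=n'/m'$ is team-proof. By Lemma 5, some class $\mathcal F_{m,n}\subseteq\mathcal F_p$ has no $[m',n']$-team, which is a contradiction. ∎

The class in this proof has an $[m,n]$-team with $m/n=p$. So, for rational $p$ in the range of Theorem B, there is no strongest team size of ratio $p$.

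## A Probabilistic and Team Learning

For function learning in the limit, the thresholds are the numbers $1/k$, and randomized learners are equivalent to teams (Pitt, 1989; Pitt and Smith, 1988). For FIN, the equivalence with teams holds above $1/2$ (Freivalds, 1979; Daley et al., 1991) and at $1/2$ (Jain et al., 1995). The thresholds in $[12/25,1/2]$ are due to Daley et al. (1995) and to Daley and Kalyanasundaram (1997). We take the endpoint $12/25$ from Ambainis (2001, 2008). Ambainis et al. (2001) quote the slightly smaller value $10/21$, which also lies above $5/11$.

Every PFIN threshold is a FIN threshold, so the results of Ambainis (2008) supply infinitely many thresholds below $5/11$. These form a countable, nowhere dense set. Our strategy is unavailable in PFIN, because it leaves programs undefined at the root and along the spines until it has seen the learner's choices.

Ambainis et al. (1997) introduced a game for comparing FIN teams; see also Ambainis et al. (2001). They showed that well-ordering and decidability of the hierarchy would follow if a more general family of asymmetric teams were well-quasi-ordered, and they announced a proof of that property. Ambainis (2001, Section 6) reports that the proof had an error and that Apsītis disproved the property. This left the question for ordinary teams and probabilities open. Theorem A shows that the well-ordering statement itself is false.

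For language learning in the limit, Jain and Sharma (1996) proved that probability $1/2$ is stronger than every team of ratio $1/2$. That separation does not carry over to FIN, where a $[2,4]$-team suffices. More recently, Charikar et al. (2025) related randomized and deterministic list identification in the limit.

## B Games and Boosting

From Bressan et al. (2024) we take the description of thresholds as values of games against a die. Our averaging of tests resembles their passage from many simultaneous objectives to one convex combination. Their games have a single round and concern PAC learners. We do not invoke their theorems, and Lemma 9 constructs the required combination explicitly.

Several other ingredients are standard in inductive inference. Lemma 5 is a recursion-theorem diagonalization of the usual kind. Trees labelled with masses of programs, and the rule in Lemma 11, appear in Kummer (1994) and Ambainis (2008). The use of programs that stall and later resume goes back at least to Daley et al. (1995). Inequality (5) makes $\zeta$ resemble a dual feasible function for bin packing (Lueker, 1983). The new ingredients are the unlimited supply of free spines, the pair test that links them, and the cutting argument, which works for every rational capacity in an interval.
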